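# A Short Proof that the Triplet Centroid of a Normal Distribution Is Its Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The Crowd-Median algorithm of Heikinheimo and Ukkonen looks for the item that is least often the odd one out in a triplet. Their main theorem says that, for a univariate normal distribution, the probability of being the odd one out is smallest exactly at the mean. The original proof evaluates a derivative in closed form using the error function. We give a proof of a few lines in which no integral is evaluated. A point is the odd one out exactly when it lies outside a certain interval, and for normal data the center and the width of this interval are independent. Two short supplements give the same minimizer for symmetric unimodal densities on the line, and for isotropic normal distributions in any dimension under the Euclidean distance.

## Introduction

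People find it easier to compare distances than to measure them. Heikinheimo and Ukkonen (2013) built a notion of centroid on this observation. Workers see three items and name the *outlier*, the item that does not belong to the closest pair. The *triplet centroid* is the item that is named least often.

To justify the definition, they study the probability $q(x)$ that a point $x$ is the outlier when its two companions are drawn independently from a distribution. They prove that for a univariate normal distribution, $q$ has a unique global minimum at the mean. Their proof writes $q$ as a sum of two double integrals and differentiates it with respect to the limits of integration. It then substitutes the normal density, evaluates the resulting integrals in terms of the error function, and reads off the sign. The evaluation is the laborious step, and only its outcome is printed.

In this paper we replace the calculation by three observations:

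1. The point $x$ is the outlier exactly when it lies outside the interval spanned by its companions, enlarged threefold about its midpoint.
2. For normal data, the width of this interval is independent of its midpoint, so the width can be held fixed.
3. A window of fixed width captures more of a bell curve as it slides toward the peak.

**Summary of contributions**

- We reprove the theorem for every univariate normal distribution, including the uniqueness of the minimum and the strict sign of $q'$ on each side of the mean (Theorem 1). No result of the original paper is used.
- We show that the center is the unique minimizer for every symmetric unimodal density on the line (Theorem 2). This is a sufficient condition of the kind that Heikinheimo and Ukkonen left for future work.
- We extend the proof of Theorem 1 to isotropic normal distributions on $\mathbb{R}^m$ with the Euclidean distance (Theorem 3).

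We first review related work. We then define the outlier probability, prove the main theorem, and give the two extensions, which the main proof does not need.

## Related Work

The relevant work falls into three groups.

**Centrality from triplets:** The problem and Theorem 1 are due to Heikinheimo and Ukkonen (2013), and theirs is the only earlier proof that we know. They also show that the center of a symmetric density is a stationary point of $q$, and remark that it can be a maximum in the bimodal case. Kleindessner and von Luxburg (2017) ask instead for the most central item of a triplet, which leads to the lens depth. Rendsburg and Garreau (2021) analyze three triplet-based centrality measures and relate them to depth functions. We have consulted only the abstract of that article. Our comparison therefore does not cover any proof it may contain, and we claim no priority for Theorems 2 and 3.

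**Enlarged simplices:** Francisci, Nieto-Reyes, and Agostinelli (2019) study the probability that a point lies in a random simplex enlarged by a given factor. By Lemma 1 below, $1-q$ is their depth function in dimension one with factor 3. They prove that on the line this depth is monotone outside the convex hull of the support. They also show by example that symmetry alone does not make it largest at the center.

**Classical tools:** The independence of the sum and the difference of two independent, identically distributed normal variables is a textbook fact. Our third observation is the one-dimensional case of the inequality of Anderson (1955), and we verify it directly. Our contribution is to notice that these two facts settle the theorem.

## The Triplet Centroid

### The Outlier Probability

A point $x\in\mathbb{R}$ is the *outlier* of the triplet $(x,u,v)$ if
$$\min\{|x-u|,\,|x-v|\}>|u-v|. \tag{1}$$

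**Definition 1.** *Let $U$ and $V$ be independent with a common density $p$. The* outlier probability *$q(x)$ is the probability that $x$ is the outlier of $(x,U,V)$. A* triplet centroid *of $p$ is a global minimizer of $q$.*

This is the function in Equation 3 of Heikinheimo and Ukkonen (2013). Indeed, for $u<x$ condition (1) says that $2u-x<v<(x+u)/2$, and for $u>x$ it says that $(x+u)/2<v<2u-x$. Their equation is the integral of $p(u)p(v)$ over these two regions. We will not need that form.

### Analysis of the Normal Distribution

We begin by rewriting (1) in terms of the midpoint of the two companions.

**Lemma 1.** *The point $x$ is the outlier of $(x,u,v)$ if and only if*
$$\Big|x-\frac{u+v}{2}\Big|>\frac32\,|u-v|.$$

*Proof.* Let $c=(u+v)/2$ and $h=|u-v|/2$, so that the companions are $c\pm h$. The nearer one is at distance $\big||x-c|-h\big|$ from $x$. This exceeds $2h$ exactly when $|x-c|>3h$. □

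From now on we write
$$M=\frac{U+V}{2},\qquad R=\frac32\,|U-V|,\qquad\text{so that}\qquad q(x)=\Pr\big[\,|x-M|>R\,\big]. \tag{2}$$

**Theorem 1** (Heikinheimo and Ukkonen 2013)**.** *Let $p$ be the normal density with mean $\mu$ and variance $\sigma^2>0$. Then $q'(x)<0$ for $x<\mu$ and $q'(x)>0$ for $x>\mu$. In particular, $q$ has a unique global minimum at $x=\mu$.*

*Proof.* The variables $U+V$ and $U-V$ are jointly normal with covariance $\sigma^2-\sigma^2=0$. Hence $M$ and $R$ are independent. Let $g$ be the density of $M$, which is normal with mean $\mu$. Conditioning on $R$ in (2) gives
$$q(x)=1-\mathbb{E}\int_{x-R}^{x+R}g(t)\,dt,\qquad\text{and so}\qquad q'(x)=\mathbb{E}\big[g(x-R)-g(x+R)\big]. \tag{3}$$
We may differentiate under the expectation because $g$ is continuous and bounded.

Almost surely $R>0$. If $x>\mu$, then $x-R$ is strictly closer to $\mu$ than $x+R$ is, so $g(x-R)>g(x+R)$ and $q'(x)>0$. If $x<\mu$, then $x+R$ is the closer point, and $q'(x)<0$. □

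This completes the proof of the main theorem.

## Two Extensions

### Symmetric Unimodal Densities

For other densities $M$ and $R$ need not be independent. Lemma 1 still applies, and we can work with the two endpoints $M\pm R$ instead.

**Theorem 2.** *Let $p$ be a density on $\mathbb{R}$ such that $p(y)$ is a nonincreasing function of $|y-\mu|$. Then $q(x)$ is a nondecreasing function of $|x-\mu|$, and $\mu$ is its unique global minimizer.*

*Proof.* Translate so that $\mu=0$. Then $p$ and $q$ are even. By (2),
$$q(x)=\Pr[M+R<x]+\Pr[M-R>x].$$
On the event $U<V$, put $y=M+R$ and $t=V-U$. Then $(U,V)=(y-2t,\,y-t)$, and this change of variables preserves area. The event $V<U$ contributes equally, so $M+R$ has density $2\alpha(y)$, where
$$\alpha(y)=\int_0^\infty p(y-t)\,p(y-2t)\,dt.$$
By symmetry, $M-R$ has density $2\alpha(-y)$.

Let $y>0$, and split the integral at $t=y$. For $0\le t\le y$ both factors are at least $p(y)$. For $t=y+s$ with $s>0$, the integrand is
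$$p(s)\,p(y+2s)\ \ge\ p(y+s)\,p(y+2s),$$
and the right side integrates over $s>0$ to $\alpha(-y)$. Thus $\alpha(y)\ge y\,p(y)^2+\alpha(-y)$. For $0\le a<b$ we obtain
$$q(b)-q(a)=2\int_a^b\big(\alpha(y)-\alpha(-y)\big)\,dy\ \ge\ 2\int_a^b y\,p(y)^2\,dy\ \ge\ 0.$$
Since $p$ is positive near $0$, the last integral is positive when $a=0$. □

### Isotropic Normal Distributions

On $\mathbb{R}^m$ we define $q$ as before, using the Euclidean norm in (1). The proof of Theorem 1 carries over with a different choice of radius.

**Theorem 3.** *Let $U$ and $V$ be independent with distribution $N(\mu,\sigma^2I_m)$, where $\sigma>0$. Then $q(x)$ is a strictly increasing function of $\|x-\mu\|$.*

*Proof.* Translate so that $\mu=0$. By rotation invariance, $q(x)$ depends only on $\|x\|$. The vectors $M=(U+V)/2$ and $H=(U-V)/2$ are independent, centered, isotropic normal vectors.

Condition on $M$, and write $x-M=\rho e$ with $\rho>0$ and $\|e\|=1$, which is possible almost surely. Squaring (1) shows that $x$ is the outlier exactly when $\rho^2-2\rho\,|\langle e,H\rangle|>3\|H\|^2$, that is, when
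$$\rho>|\langle e,H\rangle|+\sqrt{\langle e,H\rangle^2+3\|H\|^2}.$$
The distribution of the right side does not depend on $e$. We may therefore replace $e$ by the first coordinate vector $e_1$, which gives
$$q(x)=\Pr\big[\,\|x-M\|>R_1\,\big],\qquad R_1=|H_1|+\sqrt{H_1^2+3\|H\|^2}.$$
Taking $x=se_1$, we get
$$q(se_1)=\Pr\big[\,|s-M_1|>R_2\,\big],\qquad R_2=\sqrt{\max\{0,\ R_1^2-M_2^2-\dots-M_m^2\}}.$$
The variable $R_2$ is independent of $M_1$. It is positive with positive probability, because $R_1>0$ almost surely and $R_1$ is independent of $M$. Now apply (3) with $M_1$ and $R_2$ in place of $M$ and $R$. It shows that $q(se_1)$ has a positive derivative for every $s>0$. □

## Conclusion and Future Work

We have shown that the theorem of Heikinheimo and Ukkonen follows from the independence of the midpoint and the spread of a normal pair. Once the spread is fixed, it remains only to compare the normal density at the two ends of an interval. The center is also the unique triplet centroid of any symmetric unimodal density on the line and of any isotropic normal distribution in Euclidean space.

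Like the original theorem, these results concern the exact outlier probability. They give no guarantee for finite samples or for the pruning heuristic of Crowd-Median. We also leave open the case of a general covariance matrix. There $M$ and $H$ are still independent, but the distribution of the radius in the proof of Theorem 3 depends on the direction $e$.

## References

Anderson, T. W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6(2):170–176.

Francisci, G.; Nieto-Reyes, A.; and Agostinelli, C. 2019. Generalization of the simplicial depth: no vanishment outside the convex hull of the distribution support. arXiv:1909.02739.

Heikinheimo, H., and Ukkonen, A. 2013. The Crowd-Median algorithm. In *HCOMP 2013*.

Kleindessner, M., and von Luxburg, U. 2017. Lens depth function and $k$-relative neighborhood graph: versatile tools for ordinal data analysis. *Journal of Machine Learning Research* 18. arXiv:1602.07194.

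Rendsburg, L., and Garreau, D. 2021. Comparison-based centrality measures. *International Journal of Data Science and Analytics*. HAL: hal-03233015.
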